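\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\nbrs}{nbrs}
\DeclareMathOperator{\corners}{corners}

\title{A short proof of the a-priori error bound for adaptive product-convolution approximation on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Alger, Rao, Myers, Bui-Thanh, and Ghattas for their adaptive product-convolution approximation of an operator on a finite box in $\mathbb{Z}^d$. The bound says that the error is no larger than the operator's local deviation from translation-invariance, measured without leaving the box. The original proof passes through two lemmas, two propositions, and a partition of unity on pairs of points. Ours picks one corner of a grid cell and then uses convexity. It gives the same bound for the same scheme, and applies to any non-negative partition of unity subordinate to the scheme's neighborhoods.
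\end{abstract}

\section{Introduction}

We give a short proof of the main theorem of Alger, Rao, Myers, Bui-Thanh, and Ghattas \cite[Theorem 5]{ARMBG}. The theorem concerns a linear operator $A:l^2(\Om)\to l^2(\Om)$, where $\Om\subset\mathbb{Z}^d$ is a finite box, and its \emph{product-convolution approximation}
\begin{equation}\label{eq:approx}
\widetilde{A}f:=\sum_{k=1}^r\varphi_k^E\ast(w_k\cdot f).
\end{equation}
The weighting functions $w_k$ form a partition of unity. The kernels $\varphi_k^E$ are built from the impulse responses of $A$ at sample points $p_1,\dots,p_r$, namely
\begin{equation}\label{eq:impulse}
\varphi_k[z]:=A[p_k+z,p_k],\qquad\text{defined only when }p_k+z\in\Om.
\end{equation}
Formula \eqref{eq:approx} calls for values at offsets $z$ where \eqref{eq:impulse} is undefined. The extension $\varphi_k^E$ borrows these values from neighboring sample points, and the task is to show that the borrowing creates no spurious error at the boundary.

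Section \ref{sec:scheme} defines the scheme, and Section \ref{sec:theory} states and proves the bound. Section \ref{sec:examples} gives three brief examples, and Section \ref{sec:conclusions} concludes. First we outline the result (Section \ref{sec:overview}), compare it with earlier work (Section \ref{sec:existing}), and fix notation (Section \ref{sec:notation}).

\subsection{Overview of results}\label{sec:overview}

Theorem \ref{thm:main} is the Frobenius norm bound $\|\widetilde{A}-A\|\le\|F\|$ of \cite{ARMBG}. Here $F[y,x]$ is the largest distance from $A[y,x]$ to a value $\varphi_j[y-x]$, among the sample points $p_j$ near $x$ for which this value is defined. The operator and the dimension are arbitrary. As in \cite{ARMBG}, the domain and the grid cells are boxes, the corners of the cells are sample points, and the weights are non-negative and local.

The proof has two steps.
\begin{enumerate}
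\item Let $x$ lie in a cell and let $y\in\Om$. The arrow from $x$ to $y$ can be slid backwards, coordinate by coordinate, until its tail reaches a corner of the cell. Its head stays in $\Om$. So there is always a value to borrow.
\item Every value that contributes to $\widetilde{A}[y,x]$ is within $F[y,x]$ of $A[y,x]$, and the scheme only averages these values.
\end{enumerate}

\subsection{Existing work}\label{sec:existing}

\subsubsection{Convolution interpolation}

Interpolation of impulse responses is a standard model for spatially varying blur; see Nagy and O'Leary \cite{NO}. Escande and Weiss \cite{EW} derive approximation rates from Sobolev smoothness, working mainly on the circle. Bigot, Escande, and Weiss \cite{BEW} analyze estimation from scattered, noisy impulse responses defined on all of $\mathbb{R}^d$. In those two settings no boundary cuts off the impulse responses. Alger, Hartland, Petra, and Ghattas \cite{AHPG} avoid undefined values on bounded domains with a different scheme, designed for locally supported non-negative kernels.

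\subsubsection{The original proof}

The only earlier proof of Theorem \ref{thm:main} that we know is in \cite[Section 4]{ARMBG}. It encodes the extension by counting functions $c_k$ and weights $v_k^{(j)}$. An identity for Minkowski sums of boxes (Lemma 1 there, stated without proof) is used to find where these weights sum to one (Lemma 2). The terms of $\widetilde{A}$ are then regrouped by the unextended responses $\varphi_j$. This produces new weights $W_j$ on $\Om\times\Om$, whose sum and supports must be computed (Proposition 3). An identity for the error (Proposition 4) then leads to the bound.

Both of our steps have antecedents in that argument. Our choice of corner is an explicit, pointwise form of the inclusion $\Om-\bC\subset\Om-\corners(\bC)$ for a box $\bC\subset\Om$, which is a case of their Lemma 1. Their last step is also an entrywise convexity estimate, and passing from local to global bounds through a partition of unity is classical \cite{BM}. The simplification comes from estimating each $\varphi_k^E$ \emph{before} summing over $k$. No regrouping is then required, so the functions $c_k$, $v_k^{(j)}$, and $W_j$ and all the statements about them drop out. We use no result of \cite{ARMBG} in the proof.

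\subsection{Setting and notation}\label{sec:notation}

Our notation follows \cite{ARMBG}. Superscripts denote coordinates. A \emph{box} is a finite set
\[
\bC=\{x\in\mathbb{Z}^d: c_{\min}^i\le x^i\le c_{\max}^i\text{ for }i=1,\dots,d\},
\]
and its \emph{corners} are the points $p$ with $p^i\in\{c_{\min}^i,c_{\max}^i\}$ for every $i$. Scalars may be real or complex. Function values and matrix entries are written $f[x]$ and $M[y,x]$, and $\|M\|^2:=\sum_{y,x\in\Om}|M[y,x]|^2$. In \eqref{eq:approx} the dot is the pointwise product, and $(\psi\ast f)[y]:=\sum_{x\in\Om}\psi[y-x]f[x]$. Thus
\begin{equation}\label{eq:entries}
\widetilde{A}[y,x]=\sum_{k=1}^r w_k[x]\,\varphi_k^E[y-x],\qquad x,y\in\Om.
\end{equation}

\section{The adaptive product-convolution approximation}\label{sec:scheme}

This section restates the construction of \cite[Section 2]{ARMBG}.

\subsection{Adaptive grid structure}\label{sec:grid}

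Repeated bisection of $\Om$ produces a family of boxes, the \emph{leaf cells}, whose union is $\Om$. The \emph{sample points} $p_1,\dots,p_r\in\Om$ include every corner of every leaf cell. Nothing else about the refinement matters here; in particular, hanging nodes are allowed.

Let $U_k$ be the union of the leaf cells that contain $p_k$. Write $j\in\nbrs(k)$ if some leaf cell contains both $p_j$ and $p_k$. This relation is reflexive and symmetric.

\subsection{Weighting functions}\label{sec:weights}

The functions $w_k:\Om\to\mathbb{R}$ form a partition of unity subordinate to the sets $U_k$:
\begin{equation}\label{eq:weights}
w_k\ge0,\qquad \sum_{k=1}^r w_k=1,\qquad w_k=0\text{ outside }U_k.
\end{equation}
Any such functions will do.

For completeness we check \eqref{eq:weights} for the harmonic weights, by the induction indicated in \cite[Section 2.4]{ARMBG}. These weights are defined on boxes $\bB$ of increasing dimension, each contained in a leaf cell, starting with the sample points and ending with the leaf cells. At a sample point, $w_k[p_j]$ is $1$ if $j=k$ and $0$ otherwise. The boundary of each later box is a union of earlier boxes, and $w_k$ is the discrete harmonic extension of its values there. On every $\bB$, the weights are non-negative, they sum to one, and $w_k$ vanishes unless $p_k\in\bB$. Indeed, this holds at the sample points, and the maximum principle, applied to $w_k$ and to $\sum_k w_k$, carries it from the boundary of a box to the interior. Since $p_k\in\bB$ implies $\bB\subset U_k$, \eqref{eq:weights} follows.

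\subsection{Extended impulse response functions}\label{sec:extension}

The neighbors of $p_k$ whose impulse responses are defined at the offset $z$ are indexed by
\[
J_k(z):=\{j\in\nbrs(k):p_j+z\in\Om\}.
\]
The extended impulse response is
\begin{equation}\label{eq:extension}
\varphi_k^E[z]:=
\begin{cases}
\varphi_k[z], & k\in J_k(z),\\
\text{the mean of }\varphi_j[z]\text{ over }j\in J_k(z), & k\notin J_k(z)\text{ and }J_k(z)\neq\emptyset,\\
0, & J_k(z)=\emptyset.
\end{cases}
\end{equation}
As in \cite{ARMBG}, the mean may be replaced by any convex combination. In both of the first two cases, $\varphi_k^E[z]$ is a convex combination of the values $\varphi_j[z]$ with $j\in J_k(z)$.

\section{Theory}\label{sec:theory}

Put $U_j^E:=\bigcup_{k\in\nbrs(j)}U_k$. For $x,y\in\Om$, the local deviation of $A$ from translation-invariance is
\begin{equation}\label{eq:F}
F[y,x]:=\max_{j\,:\;x\in U_j^E,\;\;p_j+y-x\in\Om}\;\bigl|A[p_j+y-x,p_j]-A[y,x]\bigr|.
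\end{equation}
This is the function $F$ of \cite{ARMBG}, where the two conditions on $j$ are abbreviated to $(y,x)\in\mu_j^E$. The proof below also shows that some $j$ always satisfies them.

\begin{theorem}[{\cite[Theorem 5]{ARMBG}}]\label{thm:main}
Let $\Om\subset\mathbb{Z}^d$ be a box, let $A$ be any linear operator on $l^2(\Om)$, and let $\widetilde{A}$ be the approximation \eqref{eq:approx} with the grid, weights, and extension of Section \ref{sec:scheme}. Then $|\widetilde{A}[y,x]-A[y,x]|\le F[y,x]$ for all $x,y\in\Om$, and hence
\[
\|\widetilde{A}-A\|\le\|F\|.
\]
\end{theorem}

\begin{proof}
Fix $x,y\in\Om$, put $z:=y-x$, and take any $k$ with $w_k[x]>0$. Then $x\in U_k$, so some leaf cell $\bC$ contains both $x$ and $p_k$.

\smallskip\noindent\textbf{1.} Let $p$ be the corner of $\bC$ with $p^i=c_{\min}^i$ if $z^i\ge0$, and $p^i=c_{\max}^i$ if $z^i<0$. In these two cases, respectively,
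\[
p^i\le p^i+z^i\le x^i+z^i=y^i
\qquad\text{and}\qquad
p^i\ge p^i+z^i\ge x^i+z^i=y^i.
\]
Since the box $\Om$ contains $p$ and $y$, it contains $p+z$. As $p$ is a sample point sharing the cell $\bC$ with $p_k$, the set $J_k(z)$ is not empty.

\smallskip\noindent\textbf{2.} Every $j\in J_k(z)$ satisfies $p_j+z\in\Om$ and, because $k\in\nbrs(j)$, also $x\in U_k\subset U_j^E$. By \eqref{eq:impulse} and \eqref{eq:F}, the value $\varphi_j[z]$ therefore lies in the closed disc with center $A[y,x]$ and radius $F[y,x]$. The disc is convex, so by Step 1 and \eqref{eq:extension} it contains $\varphi_k^E[z]$. This holds for every $k$ with $w_k[x]>0$, so the disc also contains the convex combination $\widetilde{A}[y,x]=\sum_k w_k[x]\varphi_k^E[z]$. That is the entrywise bound. Squaring and summing gives the norm bound.
\end{proof}

\section{Examples}\label{sec:examples}

Fix a grid and weights as in Section \ref{sec:scheme}. The following examples are not needed for the proof.

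\paragraph{Convolution operators.} If $A[y,x]=\psi[y-x]$, then $F=0$ and so $\widetilde{A}=A$. This is the absence of boundary artifacts established in \cite{ARMBG}.

\paragraph{The matrix of ones.} If every entry of $A$ is $1$, then $F=0$, while \eqref{eq:entries}--\eqref{eq:extension} give
\[
A[y,x]-\widetilde{A}[y,x]=\sum_{k\,:\;J_k(y-x)=\emptyset}w_k[x].
\]
For this one matrix, the theorem says precisely that $J_k(y-x)\ne\emptyset$ whenever $w_k[x]>0$. So the conclusion of Step 1 is necessary for the theorem, and Step 2 shows that it is sufficient.

\paragraph{Equality.} If the columns of $A$ at the sample points vanish, then $\widetilde{A}=0$ and $F[y,x]=|A[y,x]|$, so $\|\widetilde{A}-A\|=\|F\|$. Hence the constant $1$ cannot be lowered on any grid that leaves some point of $\Om$ unsampled.

\section{Conclusions}\label{sec:conclusions}

We proved the error bound of \cite{ARMBG} directly from the definition of the scheme. On a box, every required offset is available at some corner of the relevant cell. With non-negative local weights, each entry of $\widetilde{A}$ is then an average of nearby translated entries of $A$, and the bound follows.

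\end{document}
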